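# ROBUST RANDOM MATCHINGS WITH RATIO 0.84

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every complete graph with nonnegative edge weights has a random matching whose $k$ heaviest edges have, for each fixed $k$, expected weight at least $0.84$ times the maximum weight of a $k$-matching. A single matching can guarantee only $1/\sqrt2\approx0.707$. The best published guarantee for a random matching is $1/\ln4\approx0.721$, and no guarantee above $(2+\sqrt2)/4\approx0.854$ is possible. Our distribution is computable in polynomial time, and the existence result extends to all 2-extendible independence systems. As an application, we give a deterministic $0.42$-approximation for metric maximum clustering with given cluster sizes.

**Key words.** robust matching, randomization, extendible system, maximum clustering

**AMS subject classifications.** 05C70, 05C85

## 1. Introduction.

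Let $G=(V,E)$ be a complete graph on $n$ vertices with edge weights $w\ge0$. Write $W(F)$ for the weight of an edge set $F$, and $F_k$ for its $k$ heaviest edges, with $F_k=F$ if $|F|<k$. Let $\mathrm{opt}_k$ be the largest weight of a matching with at most $k$ edges. A random matching $M$ is *$\alpha$-robust* if
$$\mathbb E\,W(M_k)\ge\alpha\,\mathrm{opt}_k\qquad\text{for every }k\ge1.$$
Thus $k$ may depend on the distribution of $M$, but not on its outcome. We prove that $G$ has a $0.84$-robust random matching.

Hassin and Rubinstein [4] showed that a maximum matching for the squared weights is $1/\sqrt2$-robust, and that this constant cannot be raised without randomization. Their theorem was extended to matroid intersection by Fujita, Kobayashi, and Makino [3], and to 2-extendible systems by Kakimura and Makino [6]. The work closest to ours is that of Matuschke, Skutella, and Soto [7], who introduced the randomized problem. They obtained the ratio $1/\ln4$ for a proper subclass of the 2-extendible systems that includes matchings, and they gave the upper bound $(2+\sqrt2)/4$. Our result reduces the gap between the bounds from more than $0.13$ to less than $0.014$. We do not close it.

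In section 2, we describe an algorithm for 2-extendible systems that joins pieces of optimal solutions of growing sizes. We reduce the choice of these sizes to an inequality for a dynamic program. Concatenating optimal solutions is a familiar device in incremental maximization [1]. The minimax step follows [7]. In section 3, we prove the inequality, and with it the main theorem. The same inequality gives a deterministic $0.84$-approximation for the problem of maximizing $\sum_j c_jw_j$, where $w_1\ge w_2\ge\cdots$ are the weights in a matching and $c_1\ge c_2\ge\cdots\ge0$ are given. The ratios for this problem in [4] and [7] are $1/\sqrt2$ and $1/\ln4$.

In section 4, we apply this algorithm to metric maximum clustering with given cluster sizes.

We write $y^+=\max\{y,0\}$. Empty sums are zero, and statements about running time assume rational input.

## 2. Robust independent sets.

Let $(E,\mathcal F)$ be a finite independence system, so that $\mathcal F$ is closed under taking subsets. Let $w\ge0$ be weights on $E$. We define $F_k$, $\mathrm{opt}_k$, and robustness as above, with independent sets in place of matchings.

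The system is *2-extendible* if, for all $X,Y\in\mathcal F$ and $y\in Y\setminus X$, there is a set $Z\subseteq X\setminus Y$ such that $|Z|\le2$ and $(X\setminus Z)\cup\{y\}\in\mathcal F$. The notion is due to Mestre [8], and this form of the definition appears in [6, 7]. Matchings are 2-extendible, since we can take $Z$ to be the edges of $X$ that meet $y$. Other examples are $b$-matchings, matroid intersection, and matroid parity; see [7]. From now on the system is assumed to be 2-extendible.

**LEMMA 2.1.** *Let $F,O\in\mathcal F$, and let $H$ be a maximal subset of $O\setminus F$ with $F\cup H\in\mathcal F$. Then $|O\setminus H|\le2|F|$.*

*Proof.* Put $Y=F\cup H$. Starting from $O$, use the definition to insert the elements of $Y\setminus O=F\setminus O$ one at a time. Each insertion deletes at most two elements, none of them in $Y$. The resulting independent set lies between $Y$ and $F\cup O$, so it equals $Y$ by the maximality of $H$. Hence $|O\setminus Y|\le2|F\setminus O|$, and
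$$|O\setminus H|=|O\setminus Y|+|O\cap F|\le2|F|.\qquad\square$$

Let $m\ge1$ be the largest cardinality of an independent set. For each $k$, fix an independent set $O^{(k)}$ with at most $k$ elements and weight $\mathrm{opt}_k$, taking $O^{(k)}=O^{(m)}$ for $k>m$. Let $o^k_1\ge o^k_2\ge\cdots$ be the weights of its elements, followed by zeros.

A *chain* is a sequence of integers $0=\ell_0<\ell_1<\dots<\ell_s=m$. Its *steps* are the pairs $(i,\ell)$ of consecutive terms. Each chain determines an independent set.

**ALGORITHM 2.2.**

1. *Set $F=\emptyset$.*
2. *For each step $(i,\ell)$, in order, scan $O^{(i+\ell)}$ by nonincreasing weight. Insert a scanned element if it is not in $F$ and its insertion keeps $F$ independent. End the step after $\ell-i$ insertions, or when the scan is complete.*
3. *Return $F$.*

The *profile* of a chain is the vector $(z_1,\dots,z_m)$ given by
$$z_p=o^{\,i+\ell}_{p+i}\qquad\text{for each step }(i,\ell)\text{ and each }i<p\le\ell.$$

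**LEMMA 2.3.** *The output satisfies $W(F_k)\ge z_1+\dots+z_k$ for $k=1,\dots,m$.*

*Proof.* At the start of step $(i,\ell)$ we have $|F|\le i$. By Lemma 2.1, a complete scan would skip at most $2i$ elements. For $t\le\ell-i$, the $t$th element inserted in this step therefore has weight at least $o^{i+\ell}_{2i+t}=z_{i+t}$. If there is no such element, then $z_{i+t}=0$.

Assign position $i+t$ to the $t$th inserted element. At most $k$ elements receive positions in $\{1,\dots,k\}$, and their total weight is at least $z_1+\dots+z_k$. $\square$

### 2.1. Weighted robustness.

Let $c_1\ge\dots\ge c_m\ge0$, and put $c_j=0$ for $j>m$. For an independent set $F$ with weights $w_1\ge w_2\ge\cdots$, let $C(F)=\sum_jc_jw_j$. As in [4], summation by parts gives
$$C(F)=\sum_{k=1}^m(c_k-c_{k+1})W(F_k)\ \le\ U(c):=\sum_{k=1}^m(c_k-c_{k+1})\,\mathrm{opt}_k.\tag{2.1}$$

Define $V_0=0$ and
$$V_\ell=\max_{0\le i<\ell}\Big\{V_i+\sum_{p=i+1}^{\ell}c_p\,o^{\,i+\ell}_{p+i}\Big\},\qquad \ell=1,\dots,m.\tag{2.2}$$
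The sequence $V_\ell$ is nondecreasing, and $V_m$ is the maximum of $\sum_pc_pz_p$ over all chains. By Lemma 2.3 and the identity in (2.1), a maximizing chain yields a set $F$ with
$$C(F)\ge V_m.\tag{2.3}$$

**THEOREM 2.4.** *Suppose that $V_m\ge\alpha U(c)$ for all $c_1\ge\dots\ge c_m\ge0$. Then there is a distribution on chains for which the output of Algorithm 2.2 is $\alpha$-robust. For rational $\alpha$, such a distribution can be computed in polynomial time from the numbers $o^k_j$.*

*Proof.* Consider the finite zero-sum game in which the maximizer chooses a chain, the minimizer chooses $k\in\{1,\dots,m\}$, and the payoff is
$$z_1+\dots+z_k-\alpha\,\mathrm{opt}_k.$$
Given a mixed strategy $(\mu_k)$ of the minimizer, put $c_p=\sum_{k\ge p}\mu_k$. The best reply has expected payoff $V_m-\alpha U(c)\ge0$. By the minimax theorem, some distribution on chains has nonnegative expected payoff against every $k$. Lemma 2.3 gives robustness for $k\le m$, and the case $k>m$ is the same as $k=m$.

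Chains are the paths from $0$ to $m$ in the acyclic digraph with arcs $(i,\ell)$, $0\le i<\ell\le m$. To compute a distribution, find a unit flow $y\ge0$ from $0$ to $m$ satisfying
$$\sum_{i<\ell}y_{i\ell}\sum_{p=i+1}^{\min\{\ell,k\}}o^{\,i+\ell}_{p+i}\ \ge\ \alpha\,\mathrm{opt}_k,\qquad k=1,\dots,m.$$
This linear program has $O(m^2)$ variables, and the first paragraph shows that it is feasible. Any decomposition of $y$ into paths gives the required distribution. $\square$

## 3. Robust matchings.

For matchings, each $O^{(k)}$ is found by one maximum weight matching computation [4]. In a complete graph, any matching can be extended to $\lfloor n/2\rfloor$ edges without decreasing any $W(M_k)$. Following [4], we call a matching of this size *perfect*.

**THEOREM 3.1.** *Every 2-extendible independence system with nonnegative weights has a $0.84$-robust random independent set. In particular, every complete graph with nonnegative edge weights has a $0.84$-robust random perfect matching. For matchings, the distribution can be computed in polynomial time.*

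By Theorem 2.4, it suffices to prove the following inequality.

**THEOREM 3.2.** *For all $c_1\ge\dots\ge c_m\ge0$, we have $V_m\ge\frac{21}{25}U(c)$.*

We will bound each $\mathrm{opt}_k$ by a nonnegative combination of the inequalities contained in (2.2). The multipliers depend only on $c$ and are constructed greedily. Most of the work is to show that this construction never gets stuck.

Put $\rho=25/21$. We may assume $c_1>0$. Let $r$ be the last index with $c_r>0$.

A *block* is a triple $(\kappa,i,x)$, where $\kappa,i$ are integers with $0\le2i<\kappa\le r$, and $x>0$. It represents the use of step $(i,k-i)$, with multiplier $x$, in the bound on $\mathrm{opt}_k$ for every $k\ge\kappa$. A *pair* consists of a block and an integer position $p>i$. The *time* of the pair is
$$\tau=\tau(p)=\max\{\kappa,p+i\}.$$
For a finite list of blocks, define the *service* at time $j$ and the *load* at position $p$ by
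$$S_j=\sum_{\text{pairs with time }j}x\,c_p,\qquad L_p=\sum_{\text{pairs with position }p}x\,c_\tau.$$

**LEMMA 3.3.** *There is a finite list of blocks such that $S_j=1$ for $j=1,\dots,r$ and $L_p\le\rho$ for all $p$.*

*Proof of Theorem 3.2, assuming Lemma 3.3.* Fix $k\le r$. A pair has $\tau\le k$ exactly when $\kappa\le k$ and $i<p\le k-i$. For a block with $\kappa\le k$, apply (2.2) with $\ell=k-i>i$. Since $p+i\le\tau$, this gives
$$\sum_{p=i+1}^{k-i}(V_p-V_{p-1})\ge\sum_{p=i+1}^{k-i}c_p\,o^k_{p+i}\ge\sum_{p=i+1}^{k-i}c_p\,o^k_{\tau(p)}.$$
Multiplying by $x$ and summing over these blocks, we get
$$\sum_{\text{pairs with }\tau\le k}x(V_p-V_{p-1})\ge\sum_{j=1}^kS_j\,o^k_j=\mathrm{opt}_k.$$
Now multiply by $c_k-c_{k+1}$ and sum over $k\le r$. The term of a pair acquires the factor $c_\tau$, so
$$U(c)\le\sum_{p=1}^rL_p(V_p-V_{p-1})\le\rho V_r\le\rho V_m.\qquad\square$$

We turn to Lemma 3.3. Start with the empty list, and perform stages $K=1,\dots,r$. In stage $K$, repeat the following while $S_K<1$.

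1. Let $i\ge0$ be the largest integer such that $L_1=\dots=L_i=\rho$.
2. If $2i\ge K$, stop and declare *failure*.
3. Otherwise, add the block $(K,i,x)$, with $x$ as large as possible subject to $S_K\le1$ and $L_{i+1}\le\rho$.

The index in step 1 exists because $L_p=0$ for $p>r$.

**LEMMA 3.4.** *The procedure terminates. Throughout stage $K$, we have $S_j=1$ for $j<K$, $S_j\le1$ for all $j$, and $L_p\le\rho$ for all $p$.*

*Proof.* The new block $(K,i,x)$ does not affect $S_j$ for $j<K$, or $L_p$ for $p\le i$.

The index chosen in step 1 never decreases. Hence every block in the list has a pair at position $i+1$. Since $c_{\tau(p)}$ is nonincreasing in $p$, it follows that $L_p\le L_{i+1}\le\rho$ for $p>i$.

Every block has $\kappa\le K$. For $j>K$, summing over all blocks gives
$$S_j=\sum x\,c_{j-i}\le\sum x\,c_{K-i}\le S_K\le1.$$
Thus the stated conditions are preserved. Each addition either completes the stage or increases the index in step 1, so there are finitely many additions. $\square$

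It remains to exclude failure. Suppose that it occurs in stage $K$, and put $P=\lceil K/2\rceil$. At that moment,
$$L_1=\dots=L_P=\rho,\qquad\text{and every block has }\kappa\le2P\text{ and }i<P.\tag{3.1}$$
Define
$$g_p=c_{P+p},\qquad A=\sum_{p=1}^Pc_p>0,\qquad B=\sum_{p=1}^Pg_p.$$
Call a pair *short* if $p\le P-i$. The next lemma tests the first $P$ loads against the weights $c_p+g_p$. With this choice, only short pairs have to be estimated.

**LEMMA 3.5.** *At failure,*
$$(\rho-1)(A+B)\le\sum_{\text{short pairs}}x\,g_p(c_\tau-g_p)^+.$$

*Proof.* For a given block, write $\hat g_q=\min\{c_\kappa,g_q\}$. By Lemma 3.4,
$$A+B\ge\sum_{j=1}^{2P}c_jS_j=\sum_{\text{blocks}}x\sum_{p=i+1}^{2P-i}c_p\,c_{\tau(p)}.$$
By (3.1), the positions $p\le P$ contribute $\sum_{p\le P}c_pL_p=\rho A$. At position $p=P+q$, we have $c_p=g_q$ and $c_{\tau(p)}=\hat g_{q+i}$. Hence
$$A+B\ge\rho A+\sum_{\text{blocks}}x\sum_{q=1}^{P-i}g_q\,\hat g_{q+i}.$$
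Also by (3.1),
$$\rho B=\sum_{p=1}^Pg_pL_p=\sum_{\text{blocks}}x\sum_{p=i+1}^Pg_p\,c_{\tau(p)}.$$
Combining these relations, we obtain $(\rho-1)(A+B)\le\sum_{\text{blocks}}xD$, where
$$D=\sum_{p=i+1}^Pg_p\,c_{\tau(p)}-\sum_{q=1}^{P-i}g_q\,\hat g_{q+i}.$$

Fix a block and let $d=\min\{i,P-i\}$. Define a bijection $\sigma:\{1,\dots,P-i\}\to\{i+1,\dots,P\}$ by
$$\sigma(q)=\begin{cases}q+P-d,&q\le d,\\ q,&q>d.\end{cases}$$
Both $g$ and $\hat g$ are nonincreasing. The rearrangement inequality therefore gives
$$\sum_{q=1}^{P-i}g_q\hat g_{q+i}\ge\sum_{q=1}^{P-i}g_q\hat g_{\sigma(q)},$$
and so
$$D\le\sum_{q=1}^{P-i}\big(g_{\sigma(q)}\,c_{\tau(\sigma(q))}-g_q\,\hat g_{\sigma(q)}\big).$$

Consider a term with $q\le d$, and put $p=\sigma(q)$. Then $p\ge q$ and $p+i\ge P+q$. The latter implies $c_{\tau(p)}\le\hat g_q$, and the former implies $g_p\le g_q$. Thus
$$g_pc_{\tau(p)}\le\min\{g_pc_\kappa,\ g_pg_q\}\le\min\{g_qc_\kappa,\ g_pg_q\}=g_q\hat g_p,$$
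and the term is nonpositive.

The remaining terms have $p=\sigma(q)=q$ with $i<p\le P-i$. These are exactly the short pairs of the block. For them $c_{p+i}\ge g_p$, so $\hat g_p=\min\{c_{\tau(p)},g_p\}$. The corresponding term is $g_p(c_{\tau(p)}-g_p)^+$. $\square$

Set
$$b=\frac4{25},\qquad a=\frac{(1-b)^2}4=0.1764,\qquad \varphi(g,y)=g(y-g)^+-bgy.$$
For $g,y\ge0$ we have
$$\varphi(g,y)\le ay^2,\qquad\text{and}\qquad\varphi(g,y)\le-0.9\,ay^2\ \text{ if }g\ge y.\tag{3.2}$$
Indeed, if $g\le y$, then $\varphi(g,y)=g((1-b)y-g)\le ay^2$. If $g\ge y$, then $\varphi(g,y)\le-by^2$, and $b>0.9a$.

Since $\rho-1=4/21=b\rho$, (3.1) gives
$$(\rho-1)B=b\sum_{p=1}^Pg_pL_p\ge b\sum_{\text{short pairs}}x\,g_pc_\tau.$$
Subtracting this from Lemma 3.5 yields
$$\frac4{21}A\le\sum_{\text{short pairs}}x\,\varphi(g_p,c_\tau).\tag{3.3}$$
Call a block *early* if $\kappa\le P$, and *late* otherwise. We bound the two contributions to (3.3) separately.

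**LEMMA 3.6.** *The early blocks contribute at most $aA$.*

*Proof.* A short pair of an early block has $p\le\tau\le P$, and hence $c_\tau\le c_p$. By (3.2), these pairs contribute at most
$$a\sum_{\text{pairs with }\tau\le P}x\,c_pc_\tau=a\sum_{j=1}^Pc_jS_j\le aA.\qquad\square$$

**LEMMA 3.7.** *The late blocks contribute at most $0.0775\,aA$.*

*Proof.* We may assume that there is a late block. Then $K>P$, so $S_1=\dots=S_P=1$. It follows that
$$P=\sum_{\text{early blocks}}x\sum_{p=i+1}^{P-i}c_p\le A\sum_{\text{early blocks}}x.$$

Fix $t\in\{1,\dots,P\}$. An early block contributes $x\,c_{P+t-i}\ge xg_t$ to $S_{P+t}$. A block with $\kappa=P+t$ contributes $x\sum_{p=i+1}^{\kappa-i}c_p\ge xg_t(\kappa-2i)$. Since $S_{P+t}\le1$, we obtain
$$g_t^2\sum_{\text{blocks with }\kappa=P+t}x(\kappa-2i)\le g_t\Big(1-\frac{g_tP}A\Big)\le\frac A{4P}.\tag{3.4}$$

Now consider one block with $\kappa=P+t$. All its short pairs have $c_\tau=g_t$. Let $n_+$ of them have $p>t$, and let $n_-$ have $p\le t$. In the latter case $g_p\ge g_t$. By (3.2), the block contributes at most $a\,x\,g_t^2N$, where $N=n_+-0.9n_-$.

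Define a nonincreasing function on $[0,1]$ by
$$h(u)=\begin{cases}\max\Big\{\dfrac{1-2u}{1-u},\dfrac1{20}\Big\},&u\le10/19,\\[2mm]0,&u>10/19.\end{cases}$$
We claim that
$$N\le(\kappa-2i)\,h(t/P).\tag{3.5}$$
This is clear if $N\le0$. Suppose that $N>0$. Then $n_+>0$, so both $i$ and $t$ are less than $P-i$.

If $i\ge t$, then $N=P-2i$ and $t<P/2$. Hence
$$\frac N{\kappa-2i}=\frac{P-2i}{P-2i+t}\le\frac{P-2t}{P-t}\le h(t/P).$$

If $i<t$, then $n_+=P-i-t$ and $n_-=t-i$. Therefore
$$N=(P-2t)+0.1(t-i),\qquad \kappa-2i=(P-t)+2(t-i).$$
The ratio of these two numbers is at most $\max\{(P-2t)/(P-t),\,1/20\}$. Moreover, $0<N\le P-1.9t$ implies $t/P<10/19$. This proves (3.5).

By (3.4) and (3.5), the total contribution of the late blocks is at most
$$\frac{aA}{4P}\sum_{t=1}^Ph(t/P)\le\frac{aA}4\int_0^1h(u)\,du.$$
The two expressions in the maximum defining $h$ are equal at $u=19/39$. Thus
$$\int_0^1h(u)\,du\le\int_0^{1/2}\frac{1-2u}{1-u}\,du+\frac1{20}\Big(\frac{10}{19}-\frac{19}{39}\Big)=1-\ln2+\frac{29}{14820}<0.31,$$
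and the lemma follows. $\square$

By (3.3) and Lemmas 3.6 and 3.7, failure would imply
$$\frac4{21}\le1.0775\,a=0.190071.$$
This is false, since $4/21>0.1904$. The procedure therefore completes all its stages, and Lemma 3.4 shows that the final list satisfies Lemma 3.3. Theorems 3.2 and 3.1 are proved.

### 3.1. More robustness results.

When the coefficients $c_j$ are known, no randomization is needed. Combining (2.1), (2.3), and Theorem 3.2 gives the following.

**COROLLARY 3.10.** *Given a graph with nonnegative edge weights and coefficients $c_1\ge c_2\ge\cdots\ge0$, a deterministic polynomial-time algorithm finds a matching $M$ such that $C(M)\ge0.84\,C(M')$ for every matching $M'$.*

The algorithm computes the matchings $O^{(k)}$, solves (2.2) with $O(m^3)$ arithmetic operations, and runs Algorithm 2.2 on an optimal chain. The same guarantee holds in any 2-extendible system if the sets $O^{(k)}$ and an independence oracle are available.

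We also recall the upper bound of [7], which uses the example of [4]. Take four vertices, with $w(1,2)=w(3,4)=1$, $w(2,3)=\sqrt2$, and all other weights zero. Every matching $M$ satisfies
$$\frac{W(M_1)}{\mathrm{opt}_1}+\frac{W(M_2)}{\mathrm{opt}_2}\le1+\frac1{\sqrt2}.$$
Taking expectations shows that no random matching is $\alpha$-robust for $\alpha>(2+\sqrt2)/4$. Thus the optimal randomized ratio, both for matchings and for 2-extendible systems, lies in the interval $[0.84,(2+\sqrt2)/4]$. Its exact value is not determined here.

## 4. Clustering.

Suppose that the weights satisfy the triangle inequality. We are given sizes $n_1\ge\dots\ge n_q\ge1$ with sum $n$. The task is to partition $V$ into clusters of these sizes so as to maximize the total weight of edges within clusters.

Hassin and Rubinstein [4] obtained the ratio $1/(2\sqrt2)$ for arbitrary sizes. Later algorithms [5, 2] have ratios that tend to $1/2$ as the smallest cluster grows, and they are better than ours when all clusters are large. We use the reduction of [4], changing only the matching.

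Let $D_0=0$ and $D_i=\sum_{j\le i}\lfloor n_j/2\rfloor$. Set $c_j=n_i$ for $D_{i-1}<j\le D_i$, and $c_j=0$ for $j>D_q$.

**ALGORITHM 4.1.**

1. *Apply Corollary 3.10 with these coefficients, and extend the result to a perfect matching $M$.*
2. *Sort $M$ by nonincreasing weight. Let $M^i$ consist of its edges numbered $D_{i-1}+1,\dots,D_i$, and put their endpoints in cluster $i$.*
3. *Complete each cluster of odd size with one unused vertex.*

**THEOREM 4.2.** *For metric weights and arbitrary prescribed cluster sizes, Algorithm 4.1 is a deterministic polynomial-time $0.42$-approximation.*

*Proof.* Let $opt$ be the optimal value and $apx$ the value of the output. Choose a maximum matching $N^i$, with $\lfloor n_i/2\rfloor$ edges, inside the $i$th cluster of an optimal partition. The edges of that cluster can be partitioned into at most $n_i$ matchings. Hence
$$opt\le\sum_in_iW(N^i)\le C\Big(\bigcup_iN^i\Big),$$
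where the second inequality follows by rearrangement.

In cluster $i$ of the output, sum $w(u,y)+w(v,y)\ge w(u,v)$ over all $(u,v)\in M^i$ and all other vertices $y$ of the cluster. Each edge outside $M^i$ is counted at most twice. These edges therefore weigh at least $(n_i-2)W(M^i)/2$, and the whole cluster weighs at least $n_iW(M^i)/2$. By Corollary 3.10,
$$apx\ge\tfrac12C(M)\ge0.42\,C\Big(\bigcup_iN^i\Big)\ge0.42\,opt.\qquad\square$$
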